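# How shallow can a closed-form in-context learner be? Ridge regression in linear width and polylogarithmic depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformer decoders trained on regression prompts can closely match ridge regression on every prefix of the prompt. Akyürek et al. (2023) showed that a decoder can perform one Sherman–Morrison update with constant depth and $O(d^2)$ hidden size, which gives $O(n)$ layers for $n$ examples in dimension $d$. Later constructions are narrower, but their depth grows with the condition number and the required accuracy. We remove these costs in the original architecture, with causal softmax attention and no additional tokens. First, we prove that width $O(d)$ and depth $O(\log^{2.26} d)$ suffice to carry out **all $n$ updates**. These bounds are independent of the context length, the regularizer, the conditioning and the accuracy, and the width is optimal up to a constant. Second, we give a width–depth tradeoff that reaches depth $O(\log d\log\log d)$ at width $O(d\log^{1.26}d)$, and depth $O(\log d)$ at width $O(d^{1+\delta})$ for any fixed $\delta>0$. Third, we show that linear width and polylogarithmic depth remain possible with one head per layer.

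## 1 Introduction

A model performing **in-context learning** reads $x_1,y_1,\dots,x_t$ and predicts $y_t$ while its parameters stay fixed. For linear problems, Akyürek et al. (2023) found that sufficiently large trained decoders behave like closed-form regression. Their Theorem 2 shows how a decoder could do this: store a $d\times d$ inverse in one hidden vector, and update it once per example. Their experiments, however, suggested that far less than $d^2$ hidden space is needed. Can a narrow, shallow decoder compute the closed-form solution?

The difficulty lies in combining small width with the causal mask. At width $O(d)$, a $d\times d$ matrix has to be spread over many positions. Information moves only to the right, so a computation spread in this way finishes well after the examples it uses. By then, further examples have arrived, and the prediction must account for them too.

In Section 3, we show how a decoder can catch up. It first solves the problem with a delay of $O(d)$ positions. A delay of order $m$ is then repaired by inverting an $m\times m$ matrix, and we show that this can be done within far fewer than $m$ positions. Repeating the repair drives the delay to zero, at a rate that is eventually doubly exponential. The algorithm is exact. Error enters only when its arithmetic is simulated by transformer layers, and is reduced by changing the weights, without adding layers or hidden units.

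## 2 Preliminaries

Most constructions since Akyürek et al. (2023) simulate an **iterative solver**. For condition number $\kappa$ and error $\varepsilon$, gradient descent takes $O(\kappa\log(1/\varepsilon))$ layers (von Oswald et al., 2023a; Bai et al., 2023), and Chebyshev iteration takes $O(\sqrt\kappa\log(1/\varepsilon))$ (Gatmiry et al., 2024). Newton–Schulz iteration takes $O(\log\kappa+\log\log(1/\varepsilon))$ layers at hidden size $O(d)$ (Giannou et al., 2023, 2024; Fu et al., 2024). This is the best bound we know of at linear width. It uses unmasked attention and solves a single regression problem. Recent softmax constructions for kernel regression are also iterative (Yan et al., 2026).

For causal models, von Oswald et al. (2023b) approximate the solutions of all prefixes with an error that decreases with depth, and introduce a new kind of layer to obtain them exactly. Hagiwara (2026) implements the closed form for one covariate. One could avoid iteration by running Csanky's (1976) algorithm inside each hidden vector, but storing the matrix there already takes width of order $d^2$.

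### 2.1 The Transformer Architecture

We use the decoder of Akyürek et al. (2023). A layer maps each column $h_t$ to $h'_t$ by

$$
a_t=\sum_j W_j^F\sum_{u\le t}\operatorname{softmax}_{u\le t}\big(\langle W_j^Qh_t,W_j^Kh_u\rangle\big)\,W_j^Vh_u,
$$

$$
h_t'=W_1\,\sigma\big(W_2\operatorname{LN}(a_t+h_t)\big)+a_t+h_t .
$$

Here $\sigma(z)=\frac z2(1+\operatorname{erf}(z/\sqrt2))$ is the GeLU, and $\operatorname{LN}(h)=(h-\operatorname{mean}(h))/\operatorname{sd}(h)$. The first layer receives a linear embedding of the input plus position embeddings. As in their constructions, both embeddings are parameters that we may choose.

The **width** is the largest of the hidden size, the inner feed-forward size, and the sum of the query and value dimensions over all heads of a layer. The number and size of heads may vary between layers within this budget.

### 2.2 Linear Regression

A prompt consists of the columns $[0,x_1],[y_1,\mathbf 0],\dots,[0,x_n],[y_n,\mathbf 0]$, with $x_i\in\mathbb R^d$, $\|x_i\|_2\le B$ and $|y_i|\le B$. **Position $t$** means the column containing $x_t$. For $\lambda>0$, put

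$$
A_t=\lambda I+\sum_{i\le t}x_ix_i^\top,\qquad w_t=A_t^{-1}\sum_{i\le t}x_iy_i,\qquad g_t=A_{t-1}^{-1}x_t .
$$

The vector $g_t$ determines the $t$-th Sherman–Morrison update:

$$
A_t^{-1}=A_{t-1}^{-1}-\frac{g_tg_t^\top}{1+x_t^\top g_t},\qquad
w_t=w_{t-1}+\frac{y_t-w_{t-1}^\top x_t}{1+x_t^\top g_t}\,g_t. \tag{1}
$$

Logarithms are in base two, and vector and matrix indices start at zero.

## 3 How large a transformer does closed-form regression require?

We first describe an exact programming model that a decoder can simulate. We then use it to invert matrices, and finally to solve every prefix problem. All proofs appear in Appendices A–E.

### 3.1 Preliminaries

In a **column program** with budget $H$, each column holds $O(H)$ real data coordinates, grouped into registers. Initially these contain the input column and zeros. The program also has $O(H)$ read-only **tags**, which are integer functions of the column index, and $O(H)$ **masks**, which are pairs of tags. Tags do not depend on the prompt. Each instruction acts on all columns at once:

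- **`aff`** replaces the data by an affine function of the data and tags.
- **`mul`** computes the entrywise product of two registers.
- **`div`** computes the reciprocal of one positive coordinate.
- **`hot`** turns a tag value $i$ into $e_i\in\mathbb R^m$, where $m=O(H)$. It returns zero if $i$ is out of range.
- **`att`** runs any number of heads whose dimensions sum to $O(H)$. A head with registers $q,k,v$ and mask $(a,b)$ computes
$$\sum_{u\le t:\ a(u)=b(t)}\langle q_t,k_u\rangle\,v_u .$$

The last four instructions add their results to registers that they do not read.

**Lemma 1.** *Consider a column program with budget $H$ and $\ell$ instructions, on $2n$ columns. Let $M\ge\max(H,2n)$ bound the absolute values of its coefficients, its tags, and all its data throughout the computation on some set of inputs. For every $0<\varepsilon<1$, a decoder of width $O(H)$ and depth $O(\ell)$ reproduces its final data on these inputs, with error at most $\varepsilon$ per coordinate. The decoder's parameters have magnitude $(M^\ell/\varepsilon)^{O(1)}$.*

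Several other operations take $O(1)$ instructions. A head with $q=k=1$ computes prefix sums, or copies a register from a specified column $u\le t$. Inner products use `mul` and `aff`. To restrict an operation to chosen columns, we multiply its result by a $0/1$ tag, and for `div` we first replace the divisor by $1$ elsewhere. We make these restrictions, and clear scratch registers, without further comment.

### 3.2 Matrix inversion

A **matrix program** of size $m$ is a sequence of matrices with at most $m$ rows and columns. Each is the input, is a constant, or is obtained from at most two earlier ones by a linear combination, a product, an entrywise product $\odot$, a transpose, or the reciprocal of a positive scalar.

**Lemma 2.** *Let $m$ be a power of two, $\alpha>0$ and $\kappa\ge1$. One matrix program of size $m$ and length $O(\log 2m)$ returns $A^{-1}$ exactly for every symmetric $m\times m$ matrix with $\alpha I\preceq A\preceq\kappa\alpha I$. All its entries have magnitude $(2+\kappa+\alpha+1/\alpha)^{(2m)^{O(1)}}$.*

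This is a version of the algorithm of Kaltofen and Pan (1991). Their algorithm is randomized, whereas we need fixed weights that work on every prompt. Positive definiteness lets us use a fixed preconditioner.

To run matrix programs in few positions, we store several rows per position. Fix $\omega\in(2,3]$ strictly above the exponent of real matrix multiplication, and put $\beta=1/(\omega-1)\in[1/2,1)$. Recursing on a fixed bilinear algorithm multiplies $r\times r$ block matrices using $O(r^\omega)$ block products and coefficients of size $r^{O(1)}$. We may take $\omega=2.38$ by Coppersmith and Winograd (1990). We may also take $\omega=2.26$, since the exponent, which is the same over $\mathbb R$ and $\mathbb C$, is at most $9/4$ (OpenAI, 2026; Pass, 2026). Implicit constants may depend on $\omega$.

For a power of two $m\le H$, let $r=r(m)$ be the largest power of two with $r\le m$ and $r^{\omega-1}m\le H$. Put $\tau=\tau(m)=m/r$. An $m\times m$ matrix is **packed** in $\tau$ consecutive positions if the position at offset $u$ holds rows $u,u+\tau,\dots,u+(r-1)\tau$. The definition gives

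$$
rm\le r^\omega\tau\le H,\qquad r\le\sqrt H,\qquad \tau\le1+2m(m/H)^\beta. \tag{2}
$$

**Lemma 3.** *Let $\mu\le m$ be powers of two with $m\le H$. Column programs with budget $H$ can do the following.*

*(a) Given $A$ as in Lemma 2, packed at the start of an interval, leave $A^{-1}$ packed inside that interval. This takes $O((m/\mu)\log2\mu)$ instructions and an interval of length*

$$
O\Big(m\Big[(m/H)^\beta+(\mu/H)^\beta\log2\mu+\frac{\log 2\mu}{\mu}\Big]\Big).
$$

*If $m^3\le H$, one position and $O(\log2m)$ instructions suffice.*

*(b) In $O(1)$ instructions, let every position at or after the end of a packed matrix multiply its own row vector by that matrix.*

*Both procedures handle any number of disjoint intervals simultaneously, using $O(1)$ tags and masks per instruction.*

### 3.3 Closed-form regression

When $m$ and $\mu$ are small enough relative to $H$, the interval in Lemma 3 is shorter than the block of $m$ examples that the inverse accounts for. This is what allows the delay to shrink.

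**Theorem 1.** *Let $d\ge2$, $n\ge1$, $B,\lambda>0$, $0<\varepsilon<1$ and $1\le\rho\le d$. There is a decoder of width $O(\rho d)$ and depth*

$$
O\left(\frac{\log^\omega d}{\rho}+\log d\cdot\log\Big(2+\frac{\log d}{\log2\rho}\Big)\right)
$$

*with the following property. On every prompt and for every $t\le n$, its output at position $t$ contains $g_t$, $w_{t-1}$ and $w_{t-1}^\top x_t$, with error at most $\varepsilon$ per coordinate. The implicit constants depend only on $\omega$. All parameters have magnitude $\Gamma^{d^{O(1)}}$, where $\Gamma=2+n+B+\lambda+1/\lambda+1/\varepsilon$.*

Three choices of $\rho$ give the last three rows below.

| Construction | Attention | Width | Depth |
|---|---|---|---|
| Akyürek et al. (2023), stacked | causal softmax | $O(d^2)$ per update | $O(n)$ |
| Fu et al. (2024); Giannou et al. (2024) | unmasked ReLU or linear | $O(d)$ | $O(\log\kappa+\log\log\frac1\varepsilon)$ |
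| Theorem 1 | causal softmax | $O(d)$ | $O(\log^{2.26}d)$ |
| Theorem 1 | causal softmax | $O(d\log^{1.26}d)$ | $O(\log d\log\log d)$ |
| Theorem 1, fixed $\delta>0$ | causal softmax | $O(d^{1+\delta})$ | $O(\log d)$ |

The construction uses many small heads, but they can be traded for a polylogarithmic factor in depth.

**Theorem 2.** *The output guarantee of Theorem 1 is also achieved with width $O(d)$, depth $O(\log^{2\omega}d)$, and one attention head per layer.*

Because neither size bound involves $\lambda$, we can also let it tend to zero.

**Corollary 1.** *Fix $\sigma_0>0$, and consider prompts in which all nonzero singular values of every prefix matrix $[x_1,\dots,x_t]$ are at least $\sigma_0$. With the widths and depths of Theorems 1 and 2, a decoder computes the minimum-norm least-squares prediction at every position to error $\varepsilon$.*

**Discussion.** Linear width cannot be improved. If the hidden size is below $d$, the embedding annihilates $[0,v]$ for some unit vector $v$. The decoder then cannot distinguish the prompts $(x_1,y_1,x_2)=(Bv,B,\pm Bv)$, whose ridge predictions are $\pm B^3/(\lambda+B^2)$. We do not prove that our depths are optimal, and iterative constructions can be shallower on well-conditioned problems at modest accuracy.

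Gatmiry et al. (2024) prove an $\Omega(\log\kappa)$ depth bound for attention-only models with linear or ReLU attention. That bound does not cover the present architecture, in which layer normalization supplies division. Like the construction of Akyürek et al., ours works in real arithmetic and uses large weights. The dependence on $n$, $\lambda$ and $\varepsilon$ moves into those weights, as quantified in Theorem 1.

## 4 Conclusion

A decoder can compute the whole sequence of Sherman–Morrison updates with optimal width, and with a depth that depends only on the dimension, polylogarithmically. Neither quadratic hidden states nor one group of layers per example is necessary. Our results concern what the architecture can express, and say nothing about which algorithm training finds. It remains open whether depth $O(\log d)$ is possible at width $O(d)$.

## A Theorem 1

We build an exact column program and apply Lemma 1. After padding the inputs with zero coordinates, we may assume that $d$ is a power of two exceeding a sufficiently large constant. Put $R=\log d$.

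Set $x_i=0$ for $i\le0$, so that $A_c=\lambda I$ for $c\le0$. We describe the program as though the prompt continued with zeros past position $n$. No instruction reads a later column, so deleting these extra columns does not affect the others. The label columns are masked out until the end of Appendix A.5.

### A.1 Parameters

Let $\mu\le m\le4d$ be powers of two, and let $H\ge4d$. By Lemma 3 and (2), there is a constant $C_0\ge1$ such that an interval of length at least

$$
\Phi(m,\mu)=C_0\,m\big[(m/H)^\beta+R(\mu/H)^\beta+R/\mu\big]
$$

has room for an inversion, preceded by the constant number of packed matrix operations used below. Each such operation takes $O(1)$ instructions and $\tau(m)$ positions (Appendix E.1).

Take $H=K\rho d$, where the constant $K\ge4$ satisfies $C_0(4/K)^\beta\le1/64$. Let $\mu_*$ be the largest power of two with $C_0R(\mu_*/H)^\beta\le1/64$, and let $m_*=64C_0R$. Since $d$ is large,

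$$
\mu_*=\Theta(H/R^{\omega-1}),\qquad m_*\le\min(d,\mu_*),\qquad m_*^3\le H .
$$

For $m_*\le m\le4d$ we always choose $\mu=\min(m,\mu_*)$, and write $\Phi(m)$ for $\Phi(m,\mu)$. Each of its three terms is then at most $m/64$, so

$$
\Phi(m)\le m/16. \tag{3}
$$

The inversion takes $O(R+Rm/\mu_*)$ instructions.

### A.2 Checkpoint tables

Let $s$ be a power of two, and call its integer multiples **checkpoints**. The **table of spacing $s$** contains a record $(x_i,A_c^{-1}x_i)$ for each checkpoint $c$ and each $i\ge1$ with $c<i\le c+4s$. This record is stored at position

$$
p_s(c,i)=\max\big\{i,\ c+s+\lceil(i-c)/2\rceil\big\}.
$$

The function $p_s(c,\cdot)$ is nondecreasing, and

$$
p_s(c,i)\ge i,\qquad p_s(c,i)>c+s,\qquad p_s(c,i)=i\ \text{ if } i\ge c+2s. \tag{4}
$$

Checkpoint $c$ places at most two records at each position of $(c+s,c+2s]$, at most one at each position of $(c+2s,c+4s]$, and none elsewhere. Four record registers per position therefore suffice. Tags identify the pair $(c,i)$ in each register. With four heads, one per register, a position can copy any record stored at or before it.

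Put $m=4s$. For $c<k\le c+m$, let $G_{c,k}$ be the $m\times d$ matrix whose row $j-c-1$ is $(A_c^{-1}x_j)^\top$ for $c<j\le k$, with all other rows zero.

**Claim.** *A position $t\ge p_s(c,k)$ can multiply a vector by $G_{c,k}$ or $G_{c,k}^\top$ in $O(1)$ instructions. The pair $(c,k)$ may depend on $t$.*

*Proof.* Use one head per record register, masked to the records of checkpoint $c$, with key $A_c^{-1}x_j$ and value $e_{j-c-1}$. By monotonicity, all records with $j\le k$ are visible. The rows with $j\le0$ are zero and need no record. Adding the four outputs and zeroing the coordinates from $k-c$ onward gives the product with $G_{c,k}$. The required $0/1$ vector is a linear function of $e_{k-c-1}$, which `hot` supplies. For the transpose, zero those coordinates of the query first, and exchange keys and values. ∎

### A.3 The first table

Take $s=d$. For each checkpoint $c>0$, we pack $A_c$ in the first $\tau(d)$ positions after $c$. At such a position $t$, row $a$ is the transpose of

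$$
\lambda e_a+\sum_{j\le t}\langle e_a,x_j\rangle x_j-\sum_{c<j\le t}\langle e_a,x_j\rangle x_j .
$$

The second sum is selected by the mask $\lceil j/d\rceil=\lceil t/d\rceil$. The vectors $e_a$ needed at offset $u$ are linear functions of $e_u$. Thus $2r(d)$ heads of dimension $O(d)$ suffice, and they fit the budget by (2).

The spectrum of $A_c$ lies in $[\lambda,\lambda+nB^2]$. By (3), we can invert it inside $(c,c+d]$. By (4), position $p_d(c,i)$ can then copy $x_i$ and apply Lemma 3(b). For $c\le0$, the record is simply $(x_i,x_i/\lambda)$. We do this for each of the four record registers.

### A.4 Reducing the spacing

Suppose we have a table of spacing $s$ with $m=4s\ge m_*$. Let $s'$ be the least power of two that is at least $\Phi(m)$. By (3), $s'\le s/4$. We construct the table of spacing $s'$.

New checkpoints $c'\le0$ are handled as above. For $c'>0$, choose the old checkpoint

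$$
c=s(\lfloor c'/s\rfloor-2),\qquad\text{so that}\qquad c+2s\le c'<c+3s. \tag{5}
$$

Let $X$ have rows $x_{c+1}^\top,\dots,x_{c'}^\top$, padded with zeros to $m$ rows. Put $G=G_{c,c'}=XA_c^{-1}$ and $C=I+XA_c^{-1}X^\top$. The spectrum of $C$ lies in $[1,1+nB^2/\lambda]$. Since $A_{c'}=A_c+X^\top X$, the Woodbury identity gives

$$
A_{c'}^{-1}x_i=A_c^{-1}x_i-G^\top C^{-1}Gx_i. \tag{6}
$$

The following steps run for all checkpoints in parallel.

1. **Compute inner products.** The holder of each old record $(c,i)$ uses the Claim to append $G_{c,i}x_i$ to it. This vector lists $x_j^\top A_c^{-1}x_i$ for $c<j\le i$.

2. **Pack them.** The first $\tau(m)$ positions after $c'$ copy these vectors for $c<i\le c'$, as the rows of a packed matrix $L$. The remaining rows are zero. All sources are visible, since $p_s(c,i)\le p_s(c,c')=c'$. This uses $4r(m)$ heads of dimension $O(m)$, and $O(r(m))$ tags and masks.

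3. **Invert.** The matrix $L$ is the lower triangle of $XA_c^{-1}X^\top$, so $C=I+L+L^\top-I\odot L$. Form $C$ and invert it inside $(c',c'+s']$. These intervals are disjoint and have length at least $\Phi(m)$.

4. **Write the new records.** Let $c'<i\le c'+4s'$. By (5) and $4s'\le s$, we have $c+2s<i<c+4s$. Hence the old record $(c,i)$ exists and is stored at position $i$. By (4), position $p_{s'}(c',i)$ sees this record, the matrix $G$, and the packed $C^{-1}$. It evaluates (6) using the Claim and Lemma 3(b).

Step 4 is repeated for the four new record registers. We then clear the old table and the work space. Apart from the inversion, the stage takes $O(1)$ instructions.

### A.5 Removing the last delay

Repeat Appendix A.4 until $m=4s<m_*$. Now $m^3\le H$, so the matrix computations fit in one position.

Each position $t\ge2$ takes $c'=t-1$ and defines $c$ by (5). Perform steps 1–3, using position $t$ alone as the interval. The record $(c,t)$ is stored at $t$ by (4), so this position can evaluate (6) with $i=t$. The result is $g_t$. Position $1$ computes $g_1=x_1/\lambda$.

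Next, the column of $y_t$ copies $x_t$ and $g_t$, and forms $x_ty_t$. A prefix sum over the label columns lets position $t$ compute

$$
g_t^\top\sum_{i<t}x_iy_i=w_{t-1}^\top x_t .
$$

The column of $y_t$ copies this prediction and computes $w_t-w_{t-1}$ from (1). A second prefix sum gives $w_{t-1}$ at position $t$.

### A.6 Counting resources

**Instructions.** Appendices A.3 and A.5 together take $O(R+Rd/\mu_*)$ instructions. Each stage of Appendix A.4 divides $m$ by at least four. The stages with $m>\mu_*$ therefore take $O(Rd/\mu_*)=O(R^\omega/\rho)$ instructions in total.

Each stage with $m\le\mu_*$ takes $O(R)$ instructions. For such a stage, the definition of $\mu_*$ shows that the next size $m'=4s'$ satisfies

$$
m'\le8\Phi(m)\le16C_0R\,m(m/H)^\beta+8C_0R\le\frac m4\Big(\frac m{\mu_*}\Big)^\beta+\frac{m_*}8 .
$$

So either $m'<m_*$ and the stages end, or $m'\le\frac m2(m/\mu_*)^\beta$. In the second case, the quantity $v=\log(2\mu_*/m)$ grows to

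$$
v'\ge v+1+\beta(v-1)\ge(1+\beta)v .
$$

Throughout, $v\le\log2H=O(R)$. At the first such stage we have $m\le\min(4d,\mu_*)$, so

$$
v\ge\max\{1,\ \log\rho-2\log R-O(1)\}.
$$

If $\rho\ge R^4$, this is $\Omega(\log2\rho)$, and there are $O(\log(2+R/\log2\rho))$ such stages. If $\rho<R^4$, there are $O(\log R)$ stages, which is of the same order. The number of instructions is therefore within the stated depth bound.

**Tags and masks.** There are $O(R^3)$ instructions and $O(R)$ stages. Step 2 uses $O(\sqrt H)$ tags and masks per stage, and every other instruction uses $O(1)$. The total is $O(R^3+R\sqrt H)=O(H)$.

**Magnitudes.** Every inverted matrix has its spectrum in $[\Gamma^{-O(1)},\Gamma^{O(1)}]$, and the block recursion of Appendix E.2 preserves this. By Lemma 2, all packed matrices have entries of size $\Gamma^{d^{O(1)}}$. The records, tags and coefficients obey the same bound, and the divisor in (1) is at least $1$. Every other value, including discarded scratch values, is obtained from these by $O(1)$ division-free instructions. Lemma 1 thus applies with $M=\Gamma^{d^{O(1)}}$. ∎

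## B Theorem 2 and Corollary 1

**Theorem 2.** Take $\rho=1$, and modify Appendix A in two ways. Always set $s'=s/4$. When $m_*\le m<\mu_*$, use the smaller budget $H'=Hm/\mu_*$ for packing and in Lemma 3. Since $m/H'=\mu_*/H$, inequality (3) still holds. There are $O(R)$ stages, and $O(R^\omega+R^2)=O(R^\omega)$ instructions.

Every packed matrix now has $r\le(H/\mu_*)^\beta=O(R)$, except in Appendix A.5, where $r<m_*=O(R)$. By Appendices C and E, each decoder layer therefore has $O(R^\omega)$ heads.

In a layer of Appendix C with several heads, no head reads a coordinate that one of them writes. Run these heads in consecutive layers, with $W_1=0$ in all but the last. The function computed is unchanged, and the depth is $O(R^{2\omega})$. ∎

**Corollary 1.** For a singular value $z\ge\sigma_0$, we have $|z/(z^2+\lambda)-1/z|\le\lambda/\sigma_0^3$. By the singular value decomposition, the ridge and minimum-norm predictions differ by at most $\lambda\sqrt nB^2/\sigma_0^3$. Choose $\lambda$ to make this at most $\varepsilon/2$, and apply either theorem with error $\varepsilon/2$. ∎

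## C Lemma 1

The use of the GeLU to multiply, and of large coordinates to bypass or divide with layer normalization, comes from Akyürek et al. (2023). Linearizing softmax by small logits appears in von Oswald et al. (2023a) and Giannou et al. (2023). We give the details to obtain uniform error and weight bounds.

### C.1 Reduction to single instructions

For a mask $(a,b)$, let $S(t)$ be the nonempty set of columns $u\le t$ that minimize $|a(u)-b(t)|$. Add tags for $a(u)^2$ and for $\nu(t)=\#\{u\le t:a(u)=b(t)\}$. The output of an `att` head equals

$$
\nu(t)\Big(\operatorname{Cov}_{u\in S(t)}\big(\langle q_t,k_u\rangle,v_u\big)+\langle q_t,\bar k\rangle\,\bar v\Big),
$$

where the covariance and the means $\bar k,\bar v$ are uniform over $S(t)$. We can therefore replace `att` by instructions for means and covariances, followed by `mul` and `aff`. This increases $\ell$ by a constant factor and $M$ polynomially.

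Place the tags, including the constants $0$ and $1$ and the column index, in the position embeddings. Add two coordinates equal to $N_0$ and $-N_0$, with $N_0$ chosen below. No layer writes to any of these coordinates. Also reserve two spare data coordinates, and let `div` reset them to zero. Write $\bar H=O(H)$ for the resulting hidden size.

Call a state *admissible* if its data have magnitude at most $2M$ and, when the next instruction is `div`, the divisors are at least $1/(2M)$. On admissible states, each exact instruction is $M^{O(1)}$-Lipschitz in the maximum norm.

We will approximate each instruction to error $\delta$ on all admissible states, using at most two layers and weights of size $(M/\delta)^{O(1)}$. The accumulated errors then satisfy $E_{j+1}\le M^{O(1)}E_j+\delta$. Taking $\delta=\varepsilon M^{-O(\ell)}$ keeps them below $\varepsilon/(2M)$. By induction all states remain admissible, and the lemma follows.

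### C.2 Means and covariances

Put $s_u=\langle q_t,k_u\rangle$, and use the logits

$$
\gamma s_u+N\big(2a(u)b(t)-a(u)^2\big).
$$

This needs two extra query and key coordinates. Up to a term independent of $u$, the second part is $-N(a(u)-b(t))^2$. Tags are integers, so when $|\gamma s_u|\le1$ the head returns

$$
f(\gamma)=\frac{\sum_{u\in S(t)}e^{\gamma s_u}v_u}{\sum_{u\in S(t)}e^{\gamma s_u}}
$$

up to error $M^{O(1)}e^{-N}$. Here $f(0)$ is the mean and $f'(0)$ is the covariance. The derivative $f''$ is a third central moment, so it is bounded by $M^{O(1)}$.

One head thus gives the mean. Two heads give $(f(\gamma)-f(0))/\gamma$, and hence the covariance, with error $M^{O(1)}(\gamma+e^{-N}/\gamma)$. Choose $\gamma$ small and then $N$ large. We set $W_1=0$ in these layers.

### C.3 Feed-forward instructions

First ignore layer normalization. The GeLU satisfies

$$
\sigma(z)-\sigma(-z)=z,\qquad |\sigma(Nz)/N-z_+|\le1/N,
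$$

$$
\sqrt{\pi/2}\,N^2\big(\sigma(z/N)+\sigma(-z/N)\big)=z^2+O(z^4/N^2).
$$

The first identity implements `aff`, by writing the new data minus the old data to the residual stream. The second implements `hot`, since for integer $z$ the indicator of $z=i$ is $(z-i+1)_+-2(z-i)_++(z-i-1)_+$. The third implements `mul`, since $4zz'=(z+z')^2-(z-z')^2$. Each uses $O(H)$ neurons and reaches error $\delta/2$ with weights of size $(M/\delta)^{O(1)}$.

Now restore layer normalization. Subtracting the normalized zero tag from coordinate $i$ of $\operatorname{LN}(h)$ gives $h_i/\operatorname{sd}(h)$. The standard deviation is a seminorm bounded by the maximum norm, so

$$
\operatorname{sd}(h)=N_0\sqrt{2/\bar H}+O(M).
$$

A linear map, absorbed into $W_2$, therefore recovers every tag and data coordinate with error $M^{O(1)}/N_0$. The networks above are $(M/\delta)^{O(1)}$-Lipschitz. A single choice $N_0=(M/\delta)^{O(1)}$ makes the added error at most $\delta/2$ for all of them.

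### C.4 Division

Let $z\ge1/(2M)$ be the divisor. A head attending to its own column adds $N_1z$ and $-N_1z$ to the two spare coordinates. Then

$$
\operatorname{sd}(h)=N_1z\sqrt{2/\bar H}+O(N_0).
$$

In the same layer, the feed-forward network reads the difference of the normalized tags $1$ and $0$, and writes

$$
\frac{N_1\sqrt{2/\bar H}}{\operatorname{sd}(h)}=\frac1{z+O(N_0\sqrt{\bar H}/N_1)}
$$

to the destination. This is within $\delta$ of $1/z$ for a sufficiently large $N_1=(M/\delta)^{O(1)}$.

In a second layer, another head attends to its own column and subtracts the spare coordinates. Both heads have error at most $N_1M^{O(1)}e^{-N}$, which is below $\delta$ if their logit scale $N$ is chosen last. ∎

## D Lemma 2

We follow the plan of Kaltofen and Pan (1991): reduce a determinant to Toeplitz determinants, compute these from traces as in Csanky (1976), and differentiate. Krylov doubling is due to Keller-Gehrig (1985), and diagonal preconditioning is used by Wiedemann (1986). The low-rank commutator below is the displacement structure of Kailath et al. (1979).

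### D.1 Sums by doubling

Define $\mathcal S(P,Y,Q)=\sum_{a=0}^{m-1}P^aYQ^a$. It is computed by $\log m$ repetitions of

$$
(P,Y,Q)\leftarrow(P^2,\ Y+PYQ,\ Q^2).
$$

Let $Z$ be the shift matrix, with $Ze_i=e_{i+1}$ and $Ze_{m-1}=0$. The Krylov matrix

$$
\mathcal K(P,v)=[v,Pv,\dots,P^{m-1}v]=\mathcal S(P,ve_0^\top,Z^\top)
$$

therefore takes $O(\log2m)$ operations.

### D.2 Toeplitz determinants

Let $T$ be a Toeplitz matrix, and write $e=e_{m-1}$. The commutator $E=ZT-TZ$ vanishes outside its first row and last column, and also at their intersection. Hence $E=u_1v_1^\top+u_2v_2^\top$, where

$$
u_1=e_0,\quad v_1=E^\top e_0,\quad u_2=Ee,\quad v_2=e .
$$

Define $F$ by $Fe_i=ie_{i-1}$. Then $FZ-ZF=I-mee^\top$, so every matrix $X$ satisfies

$$
\operatorname{tr}X=m\,e^\top Xe+\operatorname{tr}\big(F(ZX-XZ)\big).
$$

Since $ZT^k-T^kZ=\sum_{a+b=k-1}T^aET^b$, we obtain

$$
\operatorname{tr}T^k=m\,e^\top T^ke+\sum_{a+b=k-1}Y_{ba},\qquad
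Y=\sum_{j=1}^2\mathcal K(T^\top,v_j)^\top F\,\mathcal K(T,u_j).
$$

The vector $p=(\operatorname{tr}T,\dots,\operatorname{tr}T^m)^\top$ is thus

$$
p=m\,\mathcal K(T,Te)^\top e+\mathcal S(Z,Y,Z)\,e_0 .
$$

Write $\det(I-zT)=1+\sum_{k=1}^mc_kz^k$ and $c=(c_1,\dots,c_m)^\top$. Newton's identities state that $(J+P)c=-p$, where $J=\operatorname{diag}(1,\dots,m)$ and $P=\mathcal K(Z,Zp)$. As $P$ is strictly lower triangular,

$$
c=-\mathcal S(-J^{-1}P,\ J^{-1}p,\ 1).
$$

This gives $\det T=(-1)^mc_m$ in $O(\log2m)$ operations. No reciprocals are used, since $J^{-1}$ is a constant.

### D.3 From determinants to the inverse

Let $\mathbf 1$ be the all-ones vector. For any real $m\times m$ matrix $V$ and $j\in\{0,1\}$, define

$$
\Delta_j(V)=\det\big(\mathcal K(V^\top,\mathbf 1)^\top\,V^j\,\mathcal K(V,\mathbf 1)\big).
$$

The matrix inside has $(a,b)$ entry $\mathbf 1^\top V^{a+b+j}\mathbf 1$. Reversing its columns makes it Toeplitz and changes its determinant by a known sign. Both $\Delta_j$ therefore have programs of length $O(\log2m)$ without reciprocals.

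So do their gradients, by reverse-mode differentiation (Baur and Strassen, 1983). Explicitly, suppose $U$ is the gradient with respect to the result of an operation. A product $XY$ contributes $UY^\top$ and $X^\top U$ to the gradients for $X$ and $Y$. An entrywise product contributes $U\odot Y$ and $U\odot X$. Transposes and linear combinations contribute transposes and multiples of $U$.

We have $\Delta_1=\Delta_0\det V$ identically. Wherever both $\Delta_j$ are positive, logarithmic differentiation gives

$$
V^{-\top}=\frac{\nabla\Delta_1(V)}{\Delta_1(V)}-\frac{\nabla\Delta_0(V)}{\Delta_0(V)}. \tag{7}
$$

Multiplying a matrix by a computed scalar $z$ is an entrywise product with $\mathbf 1z\mathbf 1^\top$. Hence (7) is a matrix program of length $O(\log2m)$.

### D.4 A preconditioner that works for every input

Put $\eta=1/(8\sqrt\kappa)$, $D=\operatorname{diag}(1,\eta,\dots,\eta^{m-1})$ and $V=DAD$. Then $\alpha D^2\preceq V\preceq\kappa\alpha D^2$. The eigenvalues $\theta_0\ge\dots\ge\theta_{m-1}$ of $V$ therefore satisfy

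$$
\alpha\eta^{2i}\le\theta_i\le\kappa\alpha\eta^{2i},\qquad \theta_{i+1}\le\theta_i/64 .
$$

Let $u=u^{(i)}$ be a unit eigenvector for $\theta_i$. From $V\succeq\alpha D^2$ and $V^{-1}\succeq(\kappa\alpha)^{-1}D^{-2}$, we get

$$
\alpha\eta^{2j}u_j^2\le\theta_i,\qquad(\kappa\alpha)^{-1}\eta^{-2j}u_j^2\le\theta_i^{-1}.
$$

Use the first inequality for $j<i$ and the second for $j>i$. They give $|u_j|\le\sqrt\kappa\,\eta^{|i-j|}$, so

$$
\sum_{j\ne i}|u_j|\le\frac{2\sqrt\kappa\,\eta}{1-\eta}\le\frac27 .
$$

It follows that $|u_i|\ge5/7$ and $|\mathbf 1^\top u|\ge3/7$. Writing $\mathcal K(V,\mathbf 1)$ in the eigenbasis and using Vandermonde's formula,

$$
\Delta_0(V)=\prod_i(\mathbf 1^\top u^{(i)})^2\prod_{i<j}(\theta_i-\theta_j)^2\ge(3/7)^{2m}\big(\alpha\eta^{2m}/2\big)^{m(m-1)} .
$$

Also $\Delta_1(V)\ge(\alpha\eta^{2m})^m\Delta_0(V)$. Equation (7) thus applies to every permitted $A$, and we return $A^{-1}=DV^{-1}D$.

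These lower bounds control the two reciprocals. Every other operation raises a bound $M\ge2$ on the entries and coefficients to at most $2mM^2$. There are $O(\log2m)$ operations, which gives the stated magnitude bound. ∎

## E Lemma 3

### E.1 Operations on packed matrices

Pad each matrix of a program to a square, and give it a fresh subinterval, placed after those of its operands. Merrill and Sabharwal (2025) use fresh blocks of padding tokens in this way to simulate unmasked attention. Here the blocks are positions of the prompt itself.

All subintervals share one storage register of size $O(H)$. Tags name the subintervals and give the offsets in them. A packed matrix consists of $r^2$ blocks of size $\tau\times\tau$, and offset $u$ holds row $u$ of every block. Each position obtains $e_u\in\mathbb R^\tau$ by `hot`. The following operations each take $O(1)$ instructions, tags and masks.

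- **Constants.** The rows to be stored at offset $u$ are a fixed linear function of $e_u$.

- **Linear combinations, entrywise products and reciprocals.** Target offset $u$ copies offset $u$ of each operand and computes locally. A scalar reciprocal involves only offset $0$.

- **Transposes.** For each block, use one head with query $e_u$. At source offset $u'$, the key is row $u'$ of the block and the value is $e_{u'}$. The head returns row $u$ of the transposed block. An `aff` then rearranges the blocks. The head dimensions sum to $O(r^2\tau)=O(H)$.

- **Products $XY$.** Target offset $u$ first copies offset $u$ of $X$. The bilinear algorithm asks for $O(r^\omega)$ products $X'Y'$, where $X'$ and $Y'$ are linear combinations of blocks. Their rows are formed locally by `aff`. For each product, use one head whose query is row $u$ of $X'$. At offset $u'$ of $Y$, the key is $e_{u'}$ and the value is row $u'$ of $Y'$. This head returns row $u$ of $X'Y'$, and another `aff` combines the products. The dimensions sum to $O(r^\omega\tau)=O(H)$ by (2).

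- **Changes of size.** We can crop a $2m\times2m$ matrix to its upper-left quarter, or pad an $m\times m$ matrix with zeros. Put $\tau=\tau(m)$. Since $r(m)/2\le r(2m)\le2r(m)$, the ratio $q=\tau(2m)/\tau$ is $1$, $2$ or $4$. For $b<q$ and $u<\tau$, row $(aq+b)\tau+u$ occupies slot $a$ at offset $b\tau+u$ in the large format, and slot $aq+b$ at offset $u$ in the small format. To crop, copy the $q$ relevant registers and apply a fixed linear map. To pad, copy one register and apply one of $q$ fixed linear maps, selected by $b$.

For part (b), split the row vector into $r$ pieces of length $\tau$. Head $a$ uses piece $a$ as its query. At offset $u$, its key is $e_u$ and its value is row $a\tau+u$. The sum of the heads is the required product, and their dimensions sum to $O(rm)=O(H)$.

The masks keep different subintervals apart. All these operations therefore run simultaneously on any number of disjoint intervals.

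### E.2 Inverting in a short interval

We use block recursion (Strassen, 1969) down to size $\mu$, and Lemma 2 at that size. Combining block recursion with a parallel inversion method goes back at least to Bailey and Ferguson (1988). Write

$$
A=\begin{pmatrix}P&Q\\Q^\top&U\end{pmatrix},\qquad S=U-Q^\top P^{-1}Q,\qquad Y=P^{-1}Q .
$$

Then

$$
A^{-1}=\begin{pmatrix}P^{-1}+YS^{-1}Y^\top&-YS^{-1}\\-S^{-1}Y^\top&S^{-1}\end{pmatrix}.
$$

The matrices $P$ and $S^{-1}$ are principal submatrices of $A$ and $A^{-1}$, so $P$ and $S$ have spectrum in $[\alpha,\kappa\alpha]$. Blocks are extracted and assembled by cropping, padding, and multiplying by constant permutation matrices. Each recursive call thus makes two half-size calls and $O(1)$ other operations.

There are $m/\mu$ calls to Lemma 2, so the total number of instructions is $O((m/\mu)\log2\mu)$. The number of positions is at most a constant times

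$$
\sum_{0\le i<\log(m/\mu)}2^i\,\tau(m/2^i)+\frac m\mu\,\tau(\mu)\log2\mu .
$$

By (2), the $i$-th term of the sum is at most $2^i+2^{1-i\beta}m(m/H)^\beta$. The sum is therefore $O(m/\mu+m(m/H)^\beta)$. The last term is at most $\big(m/\mu+2m(\mu/H)^\beta\big)\log2\mu$. Together these give the stated interval length.

Finally, if $m^3\le H$, then $\tau(m)=1$. The $O(\log2m)$ matrices of Lemma 2 have $O(m^2\log2m)=O(H)$ entries in total. We give them separate registers at one position and apply the same operations, since a position can attend to itself. ∎
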